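# Limits of the Berger–Tung Strong Converse Exponent for Information Bottleneck Source Coding with Several Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong converse exponent of information bottleneck (IB) source coding with several helpers, i.e., of the CEO problem under logarithmic loss, with finite alphabets and conditionally independent observations. Wu and Joudeh determined this exponent for one helper and asked for its counterpart with several. Their formula extends to a Berger–Tung exponent, whose $n$-letter versions converge to the true exponent. We prove that one letter suffices for two helpers if one of them observes a function of the source. This condition cannot be dropped. For a uniform bit observed through two binary symmetric channels with distinct crossover probabilities in $(0,1/2)$, we determine the true exponent on a surface of operating points, and show that no finite number of letters attains it there.

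We then show that the gap can be arbitrarily large. Take any finite game of $K\ge2$ players in which every question tuple admits a winning answer. We construct a $K$-helper source and an operating point at which the $n$-letter Berger–Tung exponent matches the decay rate of the $n$-fold parallel repetition of the game, to any prescribed accuracy and for all $n$ simultaneously. This gives two-helper sources of full support for which the Berger–Tung exponent, with any prescribed number of letters, is arbitrarily large while the true exponent is positive and arbitrarily small. It also shows that an exponential strong converse for all $K$-helper sources would imply the $K$-player parallel repetition theorem.

## I. Introduction

We study the CEO problem under logarithmic loss, which is IB source coding with $K$ helpers. A memoryless source $X^n$ is observed through $K$ independent discrete memoryless channels. Helper $k$ describes its observation $Y_k^n$ at rate $R_k$. From these descriptions, the receiver forms a distribution $\hat P$ on $\mathcal X^n$, and it succeeds if $-\frac1n\log\hat P(X^n)\le\Delta$.

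Courtade and Weissman [2] showed that the rate-distortion region is attained by Berger–Tung coding, in which each helper quantizes with its own codebook and then bins. The region consists of the points $(\mathbf R,\Delta)$ for which

$$
\sum_{k\in S}R_k+\Delta\ \ge\ H(X|U_{S^c},T)+\sum_{k\in S}I(U_k;Y_k|X,T)\qquad\forall S\subseteq[K] \tag{1}
$$

holds for some time-sharing variable $T$ and test channels $P_{U_k|Y_kT}$.

### A. Strong Converse Exponents

The strong converse exponent is the exponential decay rate of the largest success probability. For $K=1$, Wu and Joudeh [1, Theorem 2] showed that it equals

$$
\min_{Q_{XYU}:\,H_Q(X|U)\le\Delta} D(Q_{XYU}\|P_{XY}Q_{U|Y})+|I_Q(Y;U)-R|^+ .
$$

The first term charges for changing the source law and for violating the Markov chain, and the second for exceeding the rate. Since (1) is known, they suggested that tight exponents might also be derivable for several helpers.

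The same two charges can be attached to (1). We call the result the *Berger–Tung exponent* $F_1$, and write $F_n$ for its $n$-letter version. We ask how far the equality between $F_1$ and the true exponent $F$ extends.

### B. Connections to Parallel Repetition

In a $K$-player game, players who cannot communicate receive correlated questions and must return compatible answers. When $n$ copies are played in parallel, joint strategies can do far better than playing each copy separately.

The CEO problem offers no obvious place for such a game. Its distortion measure is fixed, its observations are conditionally independent, and its rate region has a single-letter form. We show that its strong converse exponent nevertheless reproduces the behavior of repeated games.

### C. Contributions and Organization

First, Theorem 1 shows that $F=F_1$ for two helpers when one of them observes a function of the source. This single formula covers the IB source, the Wyner–Ahlswede–Körner (WAK) problem and the Slepian–Wolf problem.

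Second, Theorem 2 shows that equality can fail when both helpers are noisy. For a uniform bit and two binary symmetric channels (BSCs) with distinct crossover probabilities in $(0,1/2)$, we find $F$ on a surface of operating points, and prove that $F<F_n$ there for every $n$.

Finally, Theorem 3 embeds into a CEO problem any game of at least two players in which each question tuple admits a winning answer. It follows that, even for two helpers, no $F_n$ approximates $F$ within a source-independent factor or additive constant.

Section II sets up the problem, and Section III presents the results. Section IV collects preliminaries. Sections V to VIII prove the theorems, and Section IX concludes. The propositions and corollaries are proved in the appendix.

### D. Literature Review

The CEO problem was introduced in [3], and its lossless form goes back to [4]. Exact strong converse exponents are known for the Slepian–Wolf problem [6], the WAK problem [7], the Wyner–Ziv problem [8] and the IB source [1]. The recent results use soft Markov chains [9] and the change of measure method [10]. Our proof of Theorem 1 follows this line, and uses the sum identity in a way similar to [8].

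Berger–Tung coding is known to be suboptimal for the rate region of some other problems [11]. Here its rate region is optimal, and only its exponent fails. Theorem 2 uses the familiar duality between distributed source coding and broadcasting, see, e.g., [12]. It is related to the fact that Marton's inner bound needs its common auxiliary variable even for degraded channels [13].

Raz [14] proved exponential decay under parallel repetition for two players. The extension to all multiplayer games is recent, see [15]. The game in Corollary 1 is a variant of the construction of Feige and Verbitsky [16]. Games have been embedded in multiple access channels in [18], with the channel checking the answers. Our converse for Theorem 3 adapts the decomposition into fixed and dense blocks used in communication complexity [19].

### E. Notation

Alphabets are finite and logarithms are natural. We write $[K]=\{1,\dots,K\}$, $Y=(Y_1,\dots,Y_K)$, $U=(U_1,\dots,U_K)$, $U_S=(U_k)_{k\in S}$ and $R_S=\sum_{k\in S}R_k$. The binary entropy function is $h$. We put $r*p=r(1-p)+p(1-r)$ and $|a|^+=\max\{a,0\}$. Standard facts on types are taken from [21].

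## II. Problem Setup

### A. Strong Converse Exponent

A $K$-helper source is a pmf $P=P_X\prod_kP_{Y_k|X}$ with $P_X>0$. Let $R_k\ge0$ and $\Delta\ge0$. Helper $k$ sends $M_k=f_k(Y_k^n)$, which takes at most $\lfloor e^{nR_k}\rfloor$ values.

A pmf gives mass at least $e^{-n\Delta}$ to at most $\lfloor e^{n\Delta}\rfloor$ sequences, and any set of that size can be served by its uniform distribution [5]. We therefore let the receiver output a list of at most $\lfloor e^{n\Delta}\rfloor$ sequences. Let $p_{\mathrm c}(n)$ be the largest probability that the list contains $X^n$. Concatenating codes shows that $p_{\mathrm c}$ is supermultiplicative, so the limit

$$
F(\mathbf R,\Delta)\triangleq\lim_{n\to\infty}-\tfrac1n\log p_{\mathrm c}(n)
$$

exists. The work [1] assumes $\Delta\ge H(X|Y)$. We do not, but each of our examples includes points in that range.

### B. Berger–Tung Exponent

For a pmf $Q=Q_{TXYU}$ with arbitrary finite auxiliary alphabets, let

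$$
\bar Q\triangleq Q_T\,P\prod_kQ_{U_k|Y_kT}.
$$

Conditional pmfs are chosen arbitrarily on null events. With entropies computed under $Q$, define

$$
\begin{aligned}
\Phi_S&\triangleq H(X,U_S|U_{S^c},T)-\sum_{k\in S}H(U_k|Y_k,T),\\
\Psi(Q)&\triangleq D(Q\|\bar Q)+\max_{S\subseteq[K]}|\Phi_S-R_S-\Delta|^+ .
\end{aligned}\tag{2}
$$

The Berger–Tung exponent is $F_1\triangleq\inf_Q\Psi(Q)$. We define $nF_n$ in the same way for the source $P^n$ at the point $(n\mathbf R,n\Delta)$. If $Q=\bar Q$, then $\Phi_S$ is the right side of (1). Hence $F_1$ vanishes on the rate-distortion region.

### C. Games

A $K$-player game $G$ consists of a question set $\mathcal B$, an answer set $\mathcal A$, a pmf $\pi$ on $\mathcal B^K$, and a winning set $\mathcal W\subseteq\mathcal B^K\times\mathcal A^K$. We call $G$ *answerable* if every question tuple in the support of $\pi$ has a winning answer tuple.

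In $G^n$, there are $n$ independent question tuples. Each player sees its own $n$ questions and returns $n$ answers. The value $\operatorname{val}(G^n)$ is the largest probability of winning all $n$ copies, and shared randomness does not increase it. Put

$$
\gamma_n\triangleq-\tfrac1n\log\operatorname{val}(G^n),\qquad \gamma_\infty\triangleq\lim_n\gamma_n=\inf_n\gamma_n .
$$

## III. Main Results and Discussions

### A. Exact Exponents

We begin with a routine fact that justifies the definition of $F_n$.

**Proposition 1.** *For every source, operating point and $n$, we have $F\le F_n\le-\frac1n\log p_{\mathrm c}(n)$. In particular, $F_n\to F$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *If $K=2$ and $Y_2$ is a function of $X$, then $F=F_1$ at every operating point.*

*Proof.* See Section V. ∎

Taking $Y_2$ constant and $R_2=0$ gives the IB source, so $F_1$ then agrees with the formula of [1]. With $\Delta=0$, the choice $Y_2=X$ gives the WAK problem, and $X=(Y_1,Y_2)$ gives the Slepian–Wolf problem.

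We next let both helpers be noisy.

**Theorem 2.** *Let $X$ be a uniform bit and let $P_{Y_k|X}$ be a BSC with crossover probability $p_k$, where $0<p_1<p_2<1/2$. For $0\le\alpha<\beta<1/2$, let*

$$
R_1=h(\beta*p_1)-h(\alpha*p_1),\qquad R_2=\log2-h(\beta*p_2),\qquad\Delta=h(\alpha). \tag{3}
$$

*Then $F=\log2-R_1-R_2-\Delta$, and $F<F_n$ for every $n$.*

*Proof.* See Section VI. ∎

Note that $\Delta\ge H(X|Y)$ whenever $\alpha\ge p_1$. In the optimal scheme, both helpers bet that $X^n$ belongs to one shared superposition code, and each decodes its own layer.

### B. Connections to Parallel Repetition

Our main result shows how large the gap can become.

**Theorem 3.** *Let $G$ be an answerable game with $K\ge2$ players, and let $\epsilon>0$. There exist a $K$-helper source with $H(X|Y)=0$ and a rate $R^*$ such that, for all $\mathbf R\in[R^*,R^*+1]^K$, all $\Delta\in[0,1]$ and all $n\ge1$,*

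$$
\gamma_n-\epsilon\ \le\ F_n\ \le\ -\tfrac1n\log p_{\mathrm c}(n)\ \le\ \gamma_n . \tag{4}
$$

*In particular, $\gamma_\infty-\epsilon\le F\le\gamma_\infty$.*

*Proof.* See Sections VII and VIII. ∎

In the construction, each helper holds one encrypted *slot* for each possible answer, and each slot contains some pieces of the source. Forwarding anything useful from a slot costs almost its whole length, and the rate allows about one slot per source letter. The chosen slots contain all the pieces exactly when they form a winning answer. The main task is to show that arbitrary test channels cannot evade this choice, with an error that is uniform in $n$.

The source has many zero entries, but the effect does not depend on them. Let $P^\delta$ be obtained from $P$ by replacing each $Y_k$, independently with probability $\delta$, by a uniform letter. Denote its exponents by $F_n^\delta$.

**Proposition 2.** *For every source, $F_n^\delta\to F_n$ as $\delta\to0$, uniformly in $n$, $\mathbf R$ and $\Delta$.*

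*Proof.* See Appendix B. ∎

**Corollary 1.** *For every integer $n_0\ge1$ and all $C,\epsilon>0$, there exist a two-helper source of full support and a point with $\Delta>H(X|Y)$ at which*

$$
0<F\le\epsilon\qquad\text{and}\qquad F_n\ge C\quad\text{for all }n\le n_0 .
$$

**Corollary 2.** *Fix $K\ge2$. If $F>0$ outside the rate-distortion region of every $K$-helper source, then $\operatorname{val}(G^n)$ decays exponentially for every $K$-player game with $\operatorname{val}(G)<1$.*

*Proof.* See Appendix C for both corollaries. ∎

For one helper, positivity of $F$ follows quickly from the formula [1, Proposition 2]. By Corollary 2, its extension to all two-helper sources would contain Raz's theorem [14], and its extension to more helpers would contain the multiplayer theorem [15].

As a concrete example, the CHSH game has value $3/4$ and asymptotic value $\lim_n\operatorname{val}(G^n)^{1/n}=(1+\sqrt5)/4$ [17]. Theorem 3 thus gives two-helper sources with $F_1$ arbitrarily close to $\log(4/3)\approx0.288$ and $F$ arbitrarily close to $\log(\sqrt5-1)\approx0.212$.

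## IV. Preliminaries

### A. An Equivalent Form of the Exponent

Let $N_S\triangleq H(U_S|T)-\sum_{k\in S}H(U_k|Y_k,T)$, with $N_\emptyset=0$. Then $\Phi_S=N_{[K]}+H(X|U,T)-N_{S^c}$ and

$$
D(Q\|\bar Q)=\mathbb E_Q[-\log P(X,Y)]-H(X,Y,U|T)+\sum_kH(U_k|Y_k,T). \tag{5}
$$

Substituting into (2) gives

$$
\begin{aligned}
\Psi(Q)={}&\mathbb E_Q[-\log P(X,Y)]-H(Y|X,U,T)\\
&-\min\Big\{N_{[K]}+H(X|U,T),\ \min_S\,(N_{S^c}+R_S+\Delta)\Big\}.
\end{aligned}\tag{6}
$$

### B. Standard Inequalities

For a nonnegative random variable $\xi$, Jensen's inequality gives

$$
\mathbb E_Q\log\xi\le D(Q\|\bar Q)+\log\mathbb E_{\bar Q}\,\xi . \tag{7}
$$

We also use two known facts. First, for $0<p<1/2$, the map $h(r)\mapsto h(r*p)$, $r\in[0,1/2]$, is increasing and strictly convex. This is Mrs. Gerber's lemma [22]. Second, $H(A|B)$ is uniformly continuous in total variation, with a modulus that depends only on the alphabet size of $A$ [23].

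## V. Proof of Theorem 1

By Proposition 1, it suffices to show that $-\frac1n\log p_{\mathrm c}(n)\ge F_1$. Take an optimal code, and let $(X^n,Y^n)$ have the law $P^n$ conditioned on success. Let $J$ be independent and uniform on $[n]$, and set

$$
(X,Y_1,Y_2)=(X_J,Y_{1,J},Y_{2,J}),\qquad U_1=(M_1,Y_1^{J-1},Y_{2,J+1}^n,J),\qquad U_2=Y_2 ,
$$

with $T$ constant. The divergence of the conditioned law from $P^n$ is $-\log p_{\mathrm c}(n)$, so

$$
-\tfrac1n\log p_{\mathrm c}(n)=\mathbb E[-\log P(X,Y)]-\tfrac1nH(X^n,Y_1^n). \tag{8}
$$

Here $N_1=I(U_1;Y_1)$, $N_2=H(Y_2)$ and $N_{12}=I(U_1;Y_1)+H(Y_2|U_1)$. We have

$$
\begin{aligned}
H(M_1)&=H(Y_1^n)-H(Y_1^n|M_1)\le nN_1,\\
H(Y_2^n)&\le nN_2,\\
H(M_1,Y_2^n)&=H(Y_1^n)+H(Y_2^n|M_1)-H(Y_1^n|M_1)\le nN_{12}.
\end{aligned}\tag{9}
$$

The last line uses the sum identity $H(Y_2^n|M_1)-H(Y_1^n|M_1)=n[H(Y_2|U_1)-H(Y_1|U_1)]$, which holds for every joint law [21].

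Put $Z_1=M_1$ and $Z_2=Y_2^n$. For each $S$, the pair $(Z_{S^c},M_S)$ determines both messages, and hence a list containing $X^n$. Thus (9) gives $H(X^n,M_1)\le n(N_{S^c}+R_S+\Delta)$. Since $Y_2^n$ is a function of $X^n$, the chain rule gives $H(Y_1^n|X^n,M_1)\le nH(Y_1|X,U_1)$. Adding these bounds,

$$
\tfrac1nH(X^n,Y_1^n)\le H(Y_1|X,U_1)+N_{S^c}+R_S+\Delta . \tag{10}
$$

The chain rule also gives $H(X^n,Y_1^n|M_1,Y_2^n)\le nH(X,Y_1|U_1,Y_2)$. Adding the last line of (9),

$$
\tfrac1nH(X^n,Y_1^n)\le H(Y_1|X,U_1)+N_{12}+H(X|U). \tag{11}
$$

By (6), (10) and (11), the right side of (8) is at least $\Psi(Q)\ge F_1$, where $Q$ is the law of $(X,Y,U)$. ∎

## VI. Proof of Theorem 2

### A. Value of the Exponent

The lists contain at most $e^{n(R_1+R_2+\Delta)}$ sequences in total, each of probability $2^{-n}$. Hence $F\ge\log2-R_1-R_2-\Delta$.

For the other direction, consider the degraded broadcast channel with input $X$ and three outputs $X$, $Y_1$, $Y_2$. By superposition coding [24], the triple $(\Delta,R_1,R_2)$ in (3) lies in its capacity region. Take a reliable code with codewords $x^n(m_0,m_1,m_2)$ and rates approaching this triple from below.

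Helper $k$ uses the channel decoder of $m_k$ as its encoder. Given $(m_1,m_2)$, the receiver lists the codewords $x^n(m_0,m_1,m_2)$ for which the noiseless receiver decodes $m_0$ correctly. These codewords are distinct. The success probability therefore equals $2^{-n}$, times the number of message triples, times the success probability of the broadcast code. This gives the matching bound.

### B. Strict Inequality

Fix $n$ and suppose that $F_n=F$. Take a sequence of pmfs $Q$ for the source $P^n$ with $\Psi(Q)\to nF$. All limits below are along this sequence.

The first line of (6) equals $n\log2+\Lambda$, where $\Lambda=D(Q\|Q_{TX^nU}P^n_{Y|X})$. The minimum in (6) is at most $n(R_1+R_2+\Delta)$. Hence $\Lambda\to0$ and, up to $o(1)$ terms,

$$
N_2\ge nR_2,\qquad N_{12}\ge n(R_1+R_2),\qquad N_{12}+H(X^n|U,T)\ge n(R_1+R_2+\Delta). \tag{12}
$$

We have $N_2=I(U_2;Y_2^n|T)$ and $N_{12}=N_2+I(U_1;Y_1^n|T)-I(U_1;U_2|T)$. By Pinsker's inequality and uniform continuity, (12) remains true when $Q$ is replaced by $Q_{TX^nU}P^n_{Y|X}$. We make this replacement.

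Let $\kappa_0=n\log2-H(Y_2^n|T)$ and $\kappa_1=I(U_1;U_2|Y_1^n,T)$. Define $\alpha',\beta'\in[0,1/2]$ by

$$
H(Y_1^n|U_2,T)=nh(\beta'*p_1),\qquad H(Y_1^n|U,T)=nh(\alpha'*p_1),
$$

and pass to a subsequence on which they converge. Then

$$
\begin{aligned}
N_2&=n\log2-H(Y_2^n|U_2,T)-\kappa_0,\\
N_{12}&=N_2+nh(\beta'*p_1)-nh(\alpha'*p_1)-\kappa_1 .
\end{aligned}\tag{13}
$$

Degradedness and Mrs. Gerber's lemma give

$$
\begin{aligned}
H(Y_2^n|U_2,T)&\ge\sum_iH(Y_{2,i}|Y_1^{i-1},U_2,T)\ge nh(\beta'*p_2),\\
H(X^n|U,T)&\le\sum_iH(X_i|Y_1^{i-1},U,T)\le nh(\alpha').
\end{aligned}\tag{14}
$$

The functions $\phi(r)=h(r*p_1)-h(r*p_2)$ and $\psi(r)=h(r)-h(r*p_1)$ are strictly increasing on $[0,1/2]$. Substitute (13) and (14) into (12). The first inequality yields $\lim\beta'\le\beta$, and the second then yields $\lim\alpha'\le\alpha$. The third yields

$$
\phi(\beta')+\psi(\alpha')-\frac{\kappa_0+\kappa_1}{n}\ \ge\ \phi(\beta)+\psi(\alpha)-o(1).
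$$

It follows that $\alpha'\to\alpha$, $\beta'\to\beta$ and $\kappa_0,\kappa_1\to0$, and that all the gaps in (14) vanish.

Let $T'=(T,Y_1^{n-1})$, and let $L(\cdot)$ be the log-odds of $Y_{1,n}$ given $T'$ and the indicated variables. Put $l_r=\log\frac{1-r*p_1}{r*p_1}$, so that $0<l_\beta<l_\alpha$. Then, in probability,

$$
|L(U_2)|\to l_\beta,\qquad|L(U_1,U_2)|\to l_\alpha,\qquad L(\emptyset)\to0 . \tag{15}
$$

The first two limits hold because the Jensen gaps in (14) vanish, and the function in Mrs. Gerber's lemma is strictly convex on a compact interval. The third holds because $\kappa_0\to0$ and the matrix $P^n_{Y_2|X}$ is invertible, so $X^n$ becomes uniform given $T$.

Since $\kappa_1\to0$, making $U_1$ and $U_2$ conditionally independent given $(Y_{1,n},T')$ changes the law of these four variables by $o(1)$ in total variation. Posteriors then change by $o(1)$ in probability, so (15) persists. Under the new law,

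$$
L(U_1,U_2)=L(U_1)+L(U_2)-L(\emptyset).
$$

Let $U_2'$ be a conditionally independent copy of $U_2$ given $(Y_{1,n},T',U_1)$. By (15), the two signs of $L(U_2)$ are asymptotically equiprobable given $T'$. By Bayes' rule, given $(Y_{1,n},T')$ their probabilities tend to $\beta*p_1$ and $1-\beta*p_1$. So $L(U_2)$ and $L(U_2')$ have opposite signs with probability bounded away from zero. With such probability,

$$
|L(U_1,U_2)-L(U_1,U_2')|=2l_\beta+o(1).
$$

But (15) forces the left side to approach the set $\{0,2l_\alpha\}$ in probability. This is a contradiction. ∎

## VII. Achievability Proof of Theorem 3

### A. Source Construction

Let $d\ge2$ and $\ell$ be integers, to be chosen at the end. Let $\mathcal L$ be the set of losing pairs $(\theta,a)\notin\mathcal W$. The *pieces* are indexed by the disjoint union $\mathcal J=[K]\sqcup\mathcal L$. For $k\in[K]$, $b\in\mathcal B$ and $a\in\mathcal A$, let

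$$
\mathcal J(k,b,a)\triangleq\{k\}\cup\{(\theta',a')\in\mathcal L:\ (\theta'_k,a'_k)\ne(b,a)\}.
$$

For a question tuple $\theta$ and an answer tuple $a$, the only index that can be missing from $\bigcup_k\mathcal J(k,\theta_k,a_k)$ is $(\theta,a)$ itself. Therefore

$$
\bigcup_k\mathcal J(k,\theta_k,a_k)=\mathcal J\quad\Longleftrightarrow\quad(\theta,a)\in\mathcal W. \tag{16}
$$

Put $q=2^{\ell|\mathcal J|}$, with $\ell$ large enough that $q\ge|\mathcal A||\mathcal B|$. Identify $(\{0,1\}^\ell)^{\mathcal J}$ with the field $\mathbb F_q$. The source is $X=(\Theta,V,\Sigma)$, with three independent components:

1. The questions $\Theta=(\Theta_1,\dots,\Theta_K)$ have law $\pi$.
2. The pieces $V=(V_j)_{j\in\mathcal J}$ are independent and uniform on $\{0,1\}^\ell$.
3. The keys $\Sigma_{k,a}$, for $k\in[K]$ and $a\in\mathcal A$, are independent and uniform on $\mathbb F_q^2$.

Let $Z_{k,a}\in\mathbb F_q$ be $V$ with all pieces outside $\mathcal J(k,\Theta_k,a)$ set to zero. Given $X$, draw the *slots* $W_{k,a}$ independently. If $\Sigma_{k,a}=(\sigma,\tau)$, then $W_{k,a}$ is uniform among the polynomials $w$ over $\mathbb F_q$ of degree less than $d$ that satisfy

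$$
w(\sigma)+\tau=Z_{k,a}.
$$

Write $\Sigma_k=(\Sigma_{k,a})_a$ and $W_k=(W_{k,a})_a$. With indices modulo $K$, helper $k$ observes

$$
Y_k=(\Theta_k,\Sigma_{k+1},W_k).
$$

Thus it holds the keys of the next helper, but not its own. The observations are conditionally independent given $X$. Together they determine $\Theta$, $\Sigma$ and every $Z_{k,a}$. Since $G$ is answerable, (16) shows that they determine $V$, so $H(X|Y)=0$.

### B. Coding Scheme

Let $R^*=(d+2|\mathcal A|+1)\log q$, and fix an optimal strategy for $G^n$. Helper $k$ computes its answers $a_1,\dots,a_n$ from $\Theta_k^n$. It sends its questions, its answers, the keys it holds, and the slot indexed by $a_i$ at each time $i$. This takes rate at most $R^*$.

If all copies are won, then (16) shows that the receiver recovers $X^n$ exactly. Hence $p_{\mathrm c}(n)\ge\operatorname{val}(G^n)$. Together with Proposition 1, this proves the last two inequalities in (4).

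## VIII. Converse Proof of Theorem 3

Fix $n$ and a pmf $Q$ for the source $P^n$. We must show that $\Psi(Q)\ge n(\gamma_n-\epsilon)$. Random answers give $\gamma_n\le K\log|\mathcal A|$, so we may assume $\Psi(Q)\le nK\log|\mathcal A|$. In this section, constants in $O(\cdot)$ depend only on $G$.

Write $D=D(Q\|\bar Q)$. From (2) with $S=\emptyset$,

$$
D=O(n),\qquad H_Q(X^n|U,T)=O(n). \tag{17}
$$

For $S=\{k\}$, we have

$$
\Phi_{S}\ge I_Q(U_k;Y_k^n|T)-I_Q(U_k;X^n|T)-I_Q(U_k;U_{S^c}|X^n,T).
$$

The second mutual information is at most $n\log|\mathcal X|=O(n\log q)$. The third is at most $D$, because the auxiliary variables are conditionally independent given $(X^n,T)$ under $\bar Q$. Since $\Phi_S\le nR^*+O(n)$, we obtain

$$
I_Q(U_k;Y_k^n|T)\le n\,(d+O(1))\log q . \tag{18}
$$

We now extract a strategy for $G^n$ from the test channels.

### A. Opened Slots

Fix $k$. Its slots are indexed by $[n]\times\mathcal A$, a set of size $m=n|\mathcal A|$. Let $O_k=(T,\Theta_k^n,\Sigma_{k+1}^n)$ be the rest of what its test channel sees. Under $\bar Q$, the keys $\tau$ of helper $k$ make $W_k^n$ uniform and independent of $O_k$. The conditional law of $(U_k,W_k^n)$ given $O_k$ under $\bar Q$ is therefore

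$$
\mu(u,w|o)=q^{-dm}\,Q(u|w,o).
$$

Let $\mathcal I_k=\mathcal I_k(u,w,o)$ be a set $I$ of slots maximizing $q^{|I|}\mu(w_I|u,o)$, with ties broken by a fixed rule. We say that these slots are *opened*. Comparing $I=\mathcal I_k$ with $\emptyset$ and with $I\cup I'$ gives

$$
\mu(w_I|u,o)\ge q^{-|I|},\qquad \mu(w_{I'}|w_I,u,o)\le q^{-|I'|}\quad\forall I'\subseteq I^c. \tag{19}
$$

**Lemma 1.** *For each $k$, we have $\mathbb E_Q|\mathcal I_k|\le n(1+O(1/d))$.*

*Proof.* Let

$$
\xi=\frac{q^{(d-1)|\mathcal I_k|}}{q^{dm}\,\mu(W_k^n|U_k,O_k)} .
$$

Fix $(u,o)$ and $I$. By the first part of (19), at most $q^{|I|}q^{d(m-|I|)}$ values of $w$ have $\mathcal I_k=I$. Each set $I$ thus contributes at most $1$ to $\mathbb E_{\bar Q}\xi$, so $\mathbb E_{\bar Q}\xi\le2^m$. By (7),

$$
(d-1)\log q\cdot\mathbb E_Q|\mathcal I_k|\le\mathbb E_Q\log\frac{Q(U_k|W_k^n,O_k)}{\mu(U_k|O_k)}+D+m\log2 .
$$

The expectation on the right equals $I_Q(U_k;W_k^n|O_k)+D(Q_{U_k|O_k}\|\bar Q_{U_k|O_k}|Q_{O_k})$. This is at most $I_Q(U_k;Y_k^n|T)+D$. The claim follows from (17) and (18). ∎

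### B. Uncovered Pieces

Call $(i,j)\in[n]\times\mathcal J$ *covered* if some helper $k$ opens a slot $(i,a)$ with $j\in\mathcal J(k,\Theta_{k,i},a)$. Let $\mathcal N$ be the set of uncovered pairs. We show that the auxiliary variables reveal little about these pieces, so that (17) leaves room for only a few of them.

**Lemma 2.** *We have $\mathbb E_Q|\mathcal N|=O(n(\log d)/\ell)$.*

*Proof.* Let $\Omega=(T,\Theta^n,\Sigma^n)$. Let $\hat U_k$ consist of $U_k$, the set $\mathcal I_k$, and the polynomials in the opened slots of helper $k$. Under $\bar Q$, the variables $\hat U_k$ are conditionally independent given $(\Omega,V^n)$. We first factor their conditional laws.

For a slot $e$ of helper $k$ with key $(\sigma,\tau)$ and content $z$, let

$$
\chi_e(w_e)=q\cdot\mathbb 1\{w_e(\sigma)+\tau=z\},\qquad \chi_I(w_I)=\prod_{e\in I}\chi_e(w_e).
$$

Given the source, the polynomial in slot $e$ has pmf $q^{-d}\chi_e$. Hence $\bar Q(u,I,w_I|\omega,v)=\rho_k\lambda_k$, where

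$$
\begin{aligned}
\rho_k&=\mu(u,w_I|o)\,\chi_I(w_I),\\
\lambda_k&=\sum_{w_{I^c}}\mu(w_{I^c}|w_I,u,o)\,\mathbb 1\{\mathcal I_k(u,w,o)=I\}\,\chi_{I^c}(w_{I^c}).
\end{aligned}
$$

Put $g_k(I)=\sum_{u,w_I}\rho_k$. Evaluated at the realized values, $\lambda_k$ and $g_k=g_k(\mathcal I_k)$ are random variables that are positive almost surely.

Let $\mathbb E'$ denote the uniform average over the keys $\Sigma_k^n$, with all other arguments fixed. This leaves $o$ unchanged, because $K\ge2$. Two distinct polynomials of degree less than $d$ agree at no more than $d-1$ points. Thus

$$
\mathbb E'\chi_e(w_e)=1,\qquad \mathbb E'[\chi_e(w_e)\chi_e(w'_e)]\le(d-1)+q\cdot\mathbb 1\{w_e=w_e'\}.
$$

Expand $\lambda_k^2$ as a sum over pairs $(w_{I^c},w'_{I^c})$, and multiply the last bound over $e\in I^c$. By the second part of (19), the pairs that agree on $I'$ have total weight at most $q^{-|I'|}$. Therefore

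$$
\mathbb E'\lambda_k^2\le\sum_{I'\subseteq I^c}(d-1)^{|I^c|-|I'|}\,q^{|I'|}\,q^{-|I'|}\le d^m .
$$

Among the keys of helper $k$, $\rho_k$ involves only those in $I$, and $\lambda_k$ only those outside $I$. It follows that

$$
\mathbb E'\sum_{I,u,w_I}\rho_k\lambda_k^2\le(2d)^m,\qquad \mathbb E'\sum_Ig_k(I)=2^m .
$$

Averaging over the remaining variables gives

$$
\mathbb E_{\bar Q}\lambda_k\le(2d)^m,\qquad\mathbb E_{\bar Q}\,g_k\le2^m . \tag{20}
$$

Now consider

$$
\zeta=\frac{2^{\ell|\mathcal N|}\,Q(V^n|\hat U,\Omega)}{\prod_k\lambda_kg_k}.
$$

Fix $\omega$ and the sets $I_1,\dots,I_K$, which together determine $\mathcal N$. Their contribution to $\mathbb E_{\bar Q}[\zeta|\Omega=\omega]$ is at most

$$
2^{-\ell(n|\mathcal J|-|\mathcal N|)}\sum_v\ \sum_{(u_k,w_{I_k})_k}Q(v|\hat u,\omega)\prod_k\frac{\rho_k}{g_k}, \tag{21}
$$

where $0/0=0$. Each ratio $\rho_k/g_k$ sums to at most $1$ over $(u_k,w_{I_k})$, and depends on $v$ only through the covered pieces. Sum first over the uncovered pieces, then over $(u_k,w_{I_k})_k$, and finally over the covered pieces. This shows that (21) is at most $1$. Hence $\mathbb E_{\bar Q}\zeta\le2^{Km}$.

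Applying (7) to $\zeta$, and then to each $\lambda_k$ and $g_k$ with (20), we get

$$
\ell\log2\cdot\mathbb E_Q|\mathcal N|\le H_Q(V^n|\hat U,\Omega)+(2K+1)D+Km\log(8d).
$$

The entropy is at most $H_Q(X^n|U,T)$, so (17) completes the proof. ∎

### C. Main Proof

At time $i$, let player $k$ answer with the first $a$ such that $(i,a)\in\mathcal I_k$, or with a fixed answer if there is none. Call the resulting tuple $A_i$.

Under $\bar Q$, this is a legitimate strategy. The players share $(T,V^n,\Sigma^n)$, which is independent of the questions. The law of $Y_k$ given $X$ depends on $\Theta$ only through $\Theta_k$. Player $k$ can therefore generate $Y_k^n$ and $U_k$ locally, and compute $\mathcal I_k$.

Suppose that at time $i$ all pieces are covered and no helper opens two or more slots. Only helper $k$ can cover piece $k$, so each helper opens exactly one slot. By (16), copy $i$ is won.

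If helper $k$ opens no slot at $z_k$ times, then it opens two or more slots at no more than $|\mathcal I_k|-n+z_k$ times. Also, $\sum_kz_k\le|\mathcal N|$. The number of lost copies is thus at most

$$
2|\mathcal N|+\sum_k(|\mathcal I_k|-n).
$$

Fix $\eta\in(0,1)$. By Lemmas 1 and 2, choosing $d$ large and then $\ell$ large makes the expected number of lost copies under $Q$ at most $\eta n$. This choice depends only on $G$ and $\eta$.

It remains to repair the lost copies. Identify $\mathcal A$ with a cyclic group. Since $G$ is answerable, there is a correction $C_i\in\mathcal A^K$, determined by $A_i$ and the questions at time $i$, such that $A_i+C_i$ wins. We take $C_i=0$ if $A_i$ already wins.

Let $\nu$ be the pmf on $\mathcal A^K$ that selects $0$ with probability $1-\eta$, and otherwise selects a uniform tuple. The players share an independent i.i.d. sequence with law $\nu$ and add it to their answers. They win all copies if it equals $C^n$. By (7),

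$$
\log\operatorname{val}(G^n)\ \ge\ \log\mathbb E_{\bar Q}\prod_i\nu(C_i)\ \ge\ -D-n\Big[\log\frac1{1-\eta}+\eta\log\frac{|\mathcal A|^K}{\eta}\Big].
$$

Choose $\eta$ so that the bracket is at most $\epsilon$. Then $\Psi(Q)\ge D\ge n(\gamma_n-\epsilon)$, which proves (4). The statement about $F$ follows by letting $n\to\infty$. ∎

## IX. Concluding Remarks

The strong converse exponent of [1] extends to two helpers when one of them observes a function of the source. With two noisy helpers, its Berger–Tung extension can fail even for binary symmetric observations, and over larger alphabets it can fail by any amount.

We have not shown that no other formula for $F$ exists. By Theorem 3, however, any method that approximates $F$ for all two-helper sources also approximates $\gamma_\infty$ for all answerable two-player games. Two cases remain to be understood: binary symmetric observations at general operating points, and one noisy helper together with several deterministic ones.

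## Appendix: Proofs of Propositions and Corollaries

### A. Proof of Proposition 1

Take an optimal code of length $n$. Let $Q$ be the law of $(X^n,Y^n,M)$ conditioned on success, with $U=M$ and $T$ constant. Then $D(Q\|\bar Q)=-\log p_{\mathrm c}(n)$ and $\Phi_S=H(X^n,M_S|M_{S^c})\le n(R_S+\Delta)$. This gives the second inequality.

For the first, it suffices to prove $F\le F_1$ and apply the result to $P^n$. The function $\Psi$ is continuous on the pmfs with given alphabets and $Q_{XY}\ll P$. We may therefore work with joint types $Q$ of length $n$ that approach a given pmf of finite cost.

Fix $\mathbf t$ of type $Q_T$. Let $b_k=e^{nH(U_k|Y_k,T)+o(n)}$ be the size of the conditional type class of $U_k$ given $(\mathbf y_k,\mathbf t)$. Independently declare each $\mathbf u_k\in\mathcal U_k^n$ *active* with probability $1/b_k$, and give it a uniform bin index in $[\lfloor e^{nR_k}\rfloor]$.

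If $(\mathbf y_k,\mathbf t)$ has type $Q_{Y_kT}$ and its conditional type class contains exactly one active sequence, helper $k$ sends the index of that sequence. Otherwise it sends $1$. The receiver collects all pairs $(\mathbf x,\mathbf u)$ that have joint type $Q_{TXU}$ with $\mathbf t$, and whose components $\mathbf u_k$ are active and have the received indices. Let $c$ be the number of such pairs. The receiver keeps $L=\lfloor e^{n\Delta}\rfloor$ of them at random, or all of them if $c\le L$, and lists their $\mathbf x$ components.

Fix $(\mathbf x,\mathbf y,\mathbf u)$ having joint type $Q$ with $\mathbf t$. Let $\mathcal E$ be the event that each $\mathbf u_k$ is the unique active sequence in its class. Its probability is at least $\prod_k(eb_k)^{-1}$. Given $\mathcal E$, any $\mathbf u'_k\ne\mathbf u_k$ is active and shares the bin of $\mathbf u_k$ with probability at most $(b_k\lfloor e^{nR_k}\rfloor)^{-1}$, independently over $k$. Grouping the candidates by the set $S$ on which $\mathbf u'$ differs from $\mathbf u$ gives

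$$
\mathbb E[c\,|\,\mathcal E]\le\sum_Se^{n(\Phi_S-R_S)+o(n)} .
$$

By Jensen's inequality, used as in [20], $\mathbf x$ is listed with conditional probability at least

$$
\mathbb E\Big[\frac L{L+c}\,\Big|\,\mathcal E\Big]\ge\frac L{L+\mathbb E[c\,|\,\mathcal E]}\ge e^{-n\max_S|\Phi_S-R_S-\Delta|^+-o(n)} .
$$

For fixed $\mathbf y$, the events $\mathcal E$ for different $\mathbf u$ are disjoint. Sum over the $e^{nH(X,Y,U|T)-o(n)}$ triples, weighting each by $P^n(\mathbf x,\mathbf y)$. By (5), the average success probability is at least $e^{-n\Psi(Q)-o(n)}$, and some deterministic code does as well. ∎

### B. Proof of Proposition 2

Since $P^\delta\ge(1-\delta)^KP$, equation (6) gives $F_n^\delta\le F_n-K\log(1-\delta)$.

For the other direction, guessing the most likely source sequence shows that $F_n^\delta\le\log|\mathcal X|$. So take $Q$ for the source $(P^\delta)^n$ with $\Psi(Q)\le n(\log|\mathcal X|+1)$. Write $Y'$ for the perturbed observations and $Y$ for the original ones. Let $\Xi$ record the replaced positions and the new letters. Extend both $Q$ and $\bar Q$ by the true conditional law of $(Y^n,\Xi)$ given $(X^n,Y'^n)$. Their divergence is unchanged.

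Let $z$ be the number of replaced positions. Since $\mathbb E_{\bar Q}\delta^{-z}\le2^{nK}$, inequality (7) gives

$$
\mathbb E_Qz\le\frac{n(\log|\mathcal X|+1+K\log2)}{\log(1/\delta)} .
$$

Let $\Xi^+$ consist of $\Xi$ and the original letters at the replaced positions. By subadditivity and concavity of entropy, $H_Q(\Xi^+)\le n\,\varepsilon(\delta)$. Here $\varepsilon(\delta)$ depends only on $\delta$ and the source alphabets, and tends to $0$ with $\delta$.

Let $Q'$ be the law of $((T,\Xi),X^n,Y^n,U)$, regarded as a candidate for $P^n$ with time-sharing variable $(T,\Xi)$. The extended $\bar Q$ is the product of a law of $(T,\Xi)$, the source law $P^n$, and test channels depending on $(Y_k^n,T,\Xi)$. Among laws of this form, $\overline{Q'}$ minimizes $D(Q'\|\cdot)$. Thus $D(Q'\|\overline{Q'})\le D(Q\|\bar Q)$.

Conditioning on $\Xi$ does not increase the first term of $\Phi_S$. Since $(Y_k^n,\Xi)$ is a function of $(Y_k'^n,\Xi^+)$, we also have

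$$
H(U_k|Y_k^n,T,\Xi)\ge H(U_k|Y_k'^n,T)-n\,\varepsilon(\delta).
$$

Hence each $\Phi_S$ increases by at most $nK\varepsilon(\delta)$, and $F_n\le F_n^\delta+K\varepsilon(\delta)$. ∎

### C. Proofs of Corollaries 1 and 2

For Corollary 1, fix $p\in(0,1/2)$ and an integer $r\ge2$. Following the idea of [16], we construct an answerable two-player game with

$$
\operatorname{val}(G)\le2p,\qquad\operatorname{val}(G^r)\ge p/2 . \tag{22}
$$

The questions are independent and uniform on $[s]$. An answer is a pair $(i,z)\in[r]\times[s]^{r-1}$. It specifies the vector in $[s]^r$ obtained by inserting the question into $z$ at position $i$. The players win if their two vectors form a pair in a set $\mathcal H\subseteq[s]^r\times[s]^r$. We put each pair in $\mathcal H$ independently with probability $p$, and let $s\to\infty$.

Under a fixed strategy, at most $r$ questions of a player lead to the same vector. Each pair of vectors thus has probability at most $r^2/s^2$. By Hoeffding's inequality, the winning probability exceeds $2p$ with probability at most $e^{-2p^2s^2/r^2}$. There are only $(rs^{r-1})^{2s}$ strategies, so the first bound in (22) holds with probability tending to $1$.

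In $G^r$, each player can specify its whole question vector in every copy. Hence $\operatorname{val}(G^r)\ge|\mathcal H|/s^{2r}$, which tends to $p$ in probability. Finally, the game fails to be answerable with probability at most $s^2(1-p)^{s^{2(r-1)}}$, which tends to $0$. A suitable game therefore exists.

Since $\operatorname{val}(G^n)\le\operatorname{val}(G)$, we have $\gamma_n\ge\frac1n\log\frac1{2p}$. We also have $\gamma_\infty\le\frac1r\log\frac2p$. Choose $p$ so that $\gamma_n\ge C+1$ for all $n\le n_0$, and then $r$ so that $\gamma_\infty\le\epsilon/2$. Raz's theorem [14] states that $\gamma_\infty>0$ for every two-player game of value less than $1$.

Apply Theorem 3 with $\Delta=1$, and then Proposition 2, with total error less than $\min\{1,\epsilon/2,\gamma_\infty\}$. The resulting source has full support and the required exponents. For small $\delta$, continuity also gives $H(X|Y)<1$. This proves Corollary 1.

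For Corollary 2, let $\operatorname{val}(G)<1$. If $G$ is not answerable, then some question tuple of positive probability always loses, and the decay is immediate. Otherwise, apply Theorem 3 with $\epsilon<\gamma_1$. Then $F_1>0$, so the operating point lies outside the rate-distortion region. The hypothesis gives $\gamma_\infty\ge F>0$. ∎

## References

[1] H. Wu and H. Joudeh, "Exponential error bounds for information bottleneck source coding problems," arXiv:2510.08364, 2025.

[2] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2014.

[3] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, 1996.

[4] S. I. Gelfand and M. S. Pinsker, "Coding of sources on the basis of observations with incomplete information," *Probl. Inf. Transm.*, 1979.

[5] Y. Y. Shkel and S. Verdú, "A single-shot approach to lossy source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2018.

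[6] Y. Oohama and T. S. Han, "Universal coding for the Slepian–Wolf data compression system and the strong converse theorem," *IEEE Trans. Inf. Theory*, 1994.

[7] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," arXiv:2209.10275.

[8] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380, 2025.

[9] Y. Oohama, "Exponential strong converse for source coding with side information at the decoder," *Entropy*, 2018.

[10] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[11] A. B. Wagner, B. G. Kelly, and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, 2011.

[12] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

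[13] A. Gohari, A. El Gamal, and V. Anantharam, "On Marton's inner bound for the general broadcast channel," *IEEE Trans. Inf. Theory*, 2014.

[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[15] "Exponential parallel repetition for all multiplayer games: An exposition," arXiv:2612.19512, 2026.

[16] U. Feige and O. Verbitsky, "Error reduction by parallel repetition—a negative result," *Combinatorica*, 2002.

[17] A. Ambainis, "Optimal bounds on the classical value of the repeated CHSH game," arXiv:2608.16439, 2026.

[18] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, 2020.

[19] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[20] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE ISIT*, 2013.

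[21] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[22] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.

[23] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, 2004.

[24] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, 1973.
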